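# Schrödinger Bridge Matching by Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological Schrödinger bridge models match distributions of signals on a graph or simplicial complex by learning a drift. The optimal drift at a node or edge generally depends on the whole signal, whereas the neural networks used to learn it see only a few hops. We determine the worst-case price of this restriction. On every connected bounded-degree domain with $n$ cells, we show that a memoryless *one-hop* drift can carry any compactly supported distribution exactly to any other. At fixed noise, reaching the target within $\delta$ in every coordinate costs relative entropy $O(H^2)$, where $H=n\log(1/\delta)$, against $O(H)$ for an unrestricted drift. We prove that the square is necessary on every large such domain and for every fixed number of hops. For noise variance $g^2$, locality is asymptotically free for all marginals if and only if $ng^2\to0$. Without noise, and for a source with a density, one-hop velocity fields give the same Benamou–Brenier value as arbitrary ones. No smoothness, log-concavity or decay of correlations is assumed.

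## 1 Introduction

Many tasks in generative modeling ask for a stochastic process that starts from one given distribution and ends at another. The *Schrödinger bridge* (SB) does this with the least relative entropy to a reference process (Léonard, 2014). SB models learn its drift, or *policy*, from samples (De Bortoli et al., 2021; Chen et al., 2022).

Yang (2025) brought this framework to signals on graphs and simplicial complexes. In the resulting *topological Schrödinger bridge problem* ($\mathcal T$SBP), the reference is a topological dynamics such as heat diffusion, and the policy is parameterized by a two-layer graph or simplicial neural network. Wyrwal et al. (2026) developed the zero-noise counterpart.

However, the theory and these models concern different problems. The theory optimizes over all policies. A shallow message-passing network computes the drift of a cell from the current values of nearby cells, and keeps no memory between time steps. It is not clear that such a policy can reach a general target at all, since all information about distant cells must travel inside the noisy signal itself. Existing guarantees for local generative models assume structure in the data, such as log-concavity or decay of conditional dependence (Gottwald et al., 2025; Hu et al., 2025). We study the local problem for arbitrary bounded signals and make three contributions.

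(i) We construct a one-hop policy that matches any two distributions exactly. When it is stopped at accuracy $\delta$, its energy is at most the optimal transport cost plus an overhead that does not depend on the distributions (Theorem 2).

(ii) We prove a matching lower bound on every large bounded-degree domain, against all measurable policies of fixed range (Theorem 3). At fixed noise, locality *squares* the worst-case cost. Some targets of finite $\mathcal T$SBP cost require infinite energy for exact local matching.

(iii) We identify $g^2\asymp1/n$ as the noise level below which message passing solves the $\mathcal T$SBP asymptotically (Corollary 4). We also show that a single message-passing layer suffices for universal approximation (Corollary 5).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm, and $W$ for a standard Wiener process. The time marginals of a path measure $\mathbb P$ are $\mathbb P_t$. Two distributions are *within $\delta$* if they have a coupling $(X,Y)$ with $\|X-Y\|_\infty\le\delta$ almost surely.

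## 2 Background

### 2.1 Topological Signals

A signal $x\in\mathbb R^n$ assigns a value to each of $n\ge2$ *cells*, such as the nodes of a graph or the edges of a simplicial complex. Adjacency of cells defines a graph $G$, which we assume is connected with maximum degree at most $\Delta$. Let $\mathcal N_i^r$ be the set of cells within distance $r$ of $i$, and let $\mathcal N_i=\mathcal N_i^1$.

The topological operator $L$ is symmetric and positive semidefinite, with $L_{ij}=0$ for $j\notin\mathcal N_i$. Graph and Hodge Laplacians are examples. We fix a diffusion rate $c\ge0$ and a number $\kappa\ge1$ with $\sum_j|cL_{ij}|\le\kappa$ for all $i$.

Constants denoted by $C$ may change from line to line. They depend only on $\Delta$ and $\kappa$, and in lower bounds also on $r$.

### 2.2 Topological Schrödinger Bridge Problem

Let $\nu_0,\nu_1$ be distributions on $[-1,1]^n$ and let $0\le g\le1$. Any compactly supported pair can be put in this form by a dilation. A policy $u$ defines the process

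$$
\mathrm dX_t=[-cLX_t+u_t(X_t)]\,\mathrm dt+g\,\mathrm dW_t,\qquad X_0\sim\nu_0, \tag{1}
$$

whose *energy* is $\mathcal E=\frac12\mathbb E\int_0^1|u_t(X_t)|^2\mathrm dt$. The reference $\mathbb Q$ is the law of (1) with $u=0$.

For $g>0$, Girsanov's theorem identifies the energy of a process with law $\mathbb P$ with $g^2D_{\rm KL}(\mathbb P\Vert\mathbb Q)$. Moreover, every $\mathbb P$ of finite relative entropy with $\mathbb P_0=\nu_0$ arises in this way from an adapted drift (Léonard, 2012). In these units the value of the $\mathcal T$SBP is

$$
\mathcal E^\star=g^2\inf\{D_{\rm KL}(\mathbb P\Vert\mathbb Q):\mathbb P_0=\nu_0,\ \mathbb P_1=\nu_1\}.
$$

Its zero-noise analogue is the optimal transport cost

$$
\mathsf{OT}=\min_{X\sim\nu_0,\,Y\sim\nu_1}\tfrac12\,\mathbb E\,\big|\Sigma^{-1/2}(Y-e^{-cL}X)\big|^2,\qquad \Sigma=\int_0^1e^{-2tcL}\mathrm dt .
$$

The cost of a pair $(x,y)$ is the least action $\frac12\int_0^1|\dot\gamma_t+cL\gamma_t|^2\mathrm dt$ of a path from $x$ to $y$ (Chen et al., 2017; Wyrwal et al., 2026). The minimizing path is

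$$
\gamma_t=R_{1-t}x+R_ty,\qquad R_t=\frac{\sinh(tcL)}{\sinh(cL)}, \tag{2}
$$

where the quotient equals $t$ on the kernel of $cL$. For $c=0$, this is the problem of Benamou and Brenier (2000).

## 3 Local Schrödinger Bridge Problem

**Definition 1.** An *$r$-hop policy* is a Borel map $u:[0,1]\times\mathbb R^n\to\mathbb R^n$ whose $i$-th entry depends only on $t$ and $(x_j)_{j\in\mathcal N_i^r}$. An *$r$-hop bridge* is a weak solution of (1) with such a policy. For $\delta\ge0$, let $\mathcal E_r^\delta$ be the infimum of the energy over $r$-hop bridges whose terminal law is within $\delta$ of $\nu_1$.

Every message-passing network with $r$ layers defines an $r$-hop policy, whatever its width. For $\delta>0$ we write

$$
H=n\log(1/\delta),
$$

which measures the information in one signal at resolution $\delta$. An unrestricted policy gets within $\delta$ of any target with energy at most $g^2H+Cn$. This follows from Lemma A.1 after convolving the target with the uniform law on $[-\delta,\delta]^n$.

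**Theorem 2 (One hop suffices).** *There are $C>0$ and $\alpha\in(0,\frac12]$, depending only on $\Delta$ and $\kappa$, such that the following hold for all $\nu_0,\nu_1$ on $[-1,1]^n$.*

*(a) If $0<g\le1$, there is a one-hop policy for which (1) has a unique strong solution, and $X_1\sim\nu_1$.*

*(b) If $0<g\le1$ and $0<\delta\le\frac12$, then*

$$
\mathcal E_1^\delta\le\mathsf{OT}+Cn\,(ng^2)^\alpha+Cg^2H^2 .
$$

*(c) If $g=0$ and $\nu_0$ has a density, then $\mathcal E_1^0=\mathsf{OT}$.*

*Proof sketch.* The full proof is in Appendix B.

1. A repelling drift keeps each cell inside a moving interval. If the interval is dyadic, the cell stores a binary word without error, and its neighbors can read that word.
2. Rewriting the last few digits at scale $s$ takes time at most $s^2/g^2$. By Brownian scaling, it costs $O(g^2)$ per cell however small $s$ is. Arbitrarily many rounds of communication therefore fit into a short time, at ever finer scales.
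3. One cell collects all the words, draws the next digit of every cell from a prescribed joint law, and sends these digits back. The new digits are then lifted to the original scale. Producing the $j$-th digits takes $O(nj)$ rounds, and summing over $j$ gives the term $g^2H^2$.
4. To obtain the coefficient $1$ in front of $\mathsf{OT}$, all cells must move simultaneously along (2). We encode their velocities in small offsets, chosen so that each cell can decode its velocity throughout the motion. $\square$

## 4 The Price of Locality

The construction passes $H$ units of information through about $H$ scales. The next theorem shows that its cost cannot be improved in the worst case, even on domains of small diameter.

**Theorem 3 (The square is necessary).** *For each $r\ge1$ there are $c_0,C,n_0>0$, depending only on $\Delta,\kappa,r$, with the following property. Let $n\ge n_0$ and $0<g\le1$, and let $\nu_0$ be any distribution on $[-1,1]^n$.*

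*(a) For each $0<\delta\le\frac18$, there is a target $\nu_1$ on $[-1,1]^n$ with*

$$
\mathcal E^\star\le g^2H+Cn\qquad\text{and}\qquad\mathcal E_r^\delta\ge c_0\,g^2H^2-Cn .
$$

*(b) There is a target $\nu_1$ on $[-1,1]^n$ with $\mathcal E^\star\le Cn$ and $\mathcal E_r^0=\infty$.*

*Proof sketch.* The full proof is in Appendix C.

1. For small $\vartheta>0$, local drifts bounded by $e^{\vartheta H}$ produce few distinguishable terminal laws. A random target is far from all of them.
2. Given a local drift $b$ and a threshold $K$, we put the part of $b$ above $K$ in a queue and release it at speed $K$. By locality, a nonempty queue disturbs only a bounded number of cells.
3. Comparing with the truncated drift shows that reaching the target requires
$$K\,\mathbb E\int_0^1\sum_i|b_i|\mathbf 1_{\{|b_i|>K\}}\,\mathrm dt\gtrsim g^2H .$$
This holds for a range of $\log K$ of length proportional to $H$. Integration against $\mathrm dK/K$ gives (a), and a mixture of such targets gives (b). $\square$

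For fixed $g>0$, fixed $r$ and large $n$, the two theorems give

$$
\sup_{\nu_0,\nu_1}\mathcal E_r^\delta\asymp n^2\log^2(1/\delta),\qquad 0<\delta\le\tfrac18. \tag{3}
$$

Theorem 3(b) also shows that the tolerance in Theorem 2(b) cannot be removed by assuming that the $\mathcal T$SBP has finite value.

To let the noise vary, define the *price of locality per cell* as

$$
\Pi_r^\delta=\frac1n\sup_{\nu_0,\nu_1}(\mathcal E_r^\delta-\mathcal E^\star)_+ .
$$

**Corollary 4 (Noise threshold).** *For large $n$, $0<g\le1$ and $0<\delta\le\frac18$,*

$$
\tfrac14c_0\,ng^2-C\delta^2\ \le\ \Pi_r^\delta\ \le\ C(ng^2)^\alpha+Cng^2\log^2(1/\delta).
$$

*Consequently, along any sequence of domains with $n\to\infty$ and fixed $\Delta,\kappa,r$, we have $\Pi_r^\delta\to0$ for every such $\delta$ if and only if $ng^2\to0$.*

*Proof.* The upper bound follows from Theorem 2(b), the inequality $\mathsf{OT}\le\mathcal E^\star+Cng$ of Lemma A.1, and $g\le(ng^2)^\alpha$.

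For the lower bound, let $a=\max\{g,8\delta\}$. Apply Theorem 3(a) with noise $g/a$ and tolerance $\delta/a$, and dilate space by $a$. Energies are multiplied by $a^2$, so

$$
n\Pi_r^\delta\ge c_0g^2H_a^2-g^2H_a-Ca^2n,\qquad H_a=n\log(a/\delta)\ge n .
$$

Since $a^2\le g^2+64\delta^2$, the claim follows for large $n$. $\square$

## 5 From Local Bridges to Topological Signal Generative Models

The policies of Theorem 2 are singular, but neural networks can approximate them. By a *one-layer model* we mean a policy whose $i$-th entry is a tanh multilayer perceptron in $(t,(x_j)_{j\in\mathcal N_i})$. Its weights may depend on $i$.

**Corollary 5 (One layer is universal).** *Let $g,\delta,\eta>0$ and let $\nu_0,\nu_1$ be as in Section 2.2. There are a one-hop bridge $\mathbb P$ and a one-layer model with path law $\hat{\mathbb P}$ such that $\mathbb P_1$ is within $\delta$ of $\nu_1$, the energy of $\mathbb P$ is at most $\mathcal E_1^\delta+\eta$, and $D_{\rm KL}(\mathbb P\Vert\hat{\mathbb P})\le\eta$.*

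*Proof.* By Theorem 2(b), $\mathcal E_1^\delta$ is finite. Take a nearly optimal bridge with policy $u$. Each $u_i$ is square integrable for the law of $(t,(X_{t,j})_{j\in\mathcal N_i})$, where $t$ is uniform. Networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991). For such a network $\hat u$, Girsanov's theorem bounds the relative entropy by $(2g^2)^{-1}\mathbb E\int|u-\hat u|^2\mathrm dt$. $\square$

**Depth and geometry.** The order in (3) is the same on a path and on an expander, for one layer and for any fixed number of layers, and for $c=0$ and $c>0$. Gains beyond constant factors from a heat reference or a few extra layers must therefore use structure in the data.

**Connection to other models.** Gottwald et al. (2025) approximate diffusion scores locally for smooth, strongly log-concave graphical models. Hu et al. (2025) obtain local denoisers when conditional mutual information decays along the noising process, and describe transitions at which such denoisers fail. Both works prescribe the intermediate marginals. Theorem 2 shows that the obstruction to matching disappears when these marginals are free, and Theorem 3 measures the cost that remains. Related restrictions have been studied for a single pass of a graph network (Loukas, 2020) and for entropy production in systems made of independently evolving modules (Kolchinsky and Wolpert, 2021). To our knowledge, neither exact local matching nor the law (3) was previously known.

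**Origins of the techniques.** Communication through a controlled state goes back to Witsenhausen (1968). Cheap signalling in fine digits and by quantization appears in Bismut (1973) and Mitter and Sahai (1999). Encoding many variables in one real number underlies the superposition theorem of Kolmogorov (1957). Siegelmann and Sontag (1995) use digits as a stack, and Asarin and Maler (1998) compute on shrinking time scales. The counting step of our lower bound follows the idea of Shannon (1949). Our proofs add error-free local operations under Brownian noise with controlled energy, the moving code of Lemma B.4, and the truncation inequality of Lemma C.1.

## 6 Discussion and Conclusion

**On weight sharing.** Our policies may depend on the identity of the cell, as in a network with positional encodings. The lower bounds apply to weight-shared networks as well. The upper bounds would need modification for them, because an equivariant model preserves any automorphism symmetry of the source.

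**On model training.** The results concern existence and energy, and do not show that training finds these policies. For the targets in Theorem 3(a), when the stated lower bound is positive, inequality (C.4) forces drifts that are exponentially large in $H$.

**On the assumptions.** We treated bounded signals and a constant noise level. The exponent $\alpha$ has not been optimized, and we do not know the exact rate at which the price vanishes below the threshold.

**Conclusion.** On a connected domain, message passing can match any two distributions of bounded signals. At fixed noise it squares the worst-case relative entropy. Its excess energy per cell vanishes uniformly over the marginals exactly when the noise variance is $o(1/n)$.

---

**Organization of the appendices.** Appendix A collects estimates for the unrestricted problems. Appendix B proves Theorem 2, and Appendix C proves Theorem 3.

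## A Preliminaries on the Unrestricted Problems

**Lemma A.1.** *Let $\nu_0,\nu_1$ be supported in $[-2,2]^n$ and let $0<g\le1$. Then $\mathsf{OT}\le Cn$ and $\mathsf{OT}\le\mathcal E^\star+Cng$. If $\nu_1$ has a density bounded by $e^H$, then $\mathcal E^\star\le g^2H+Cn$.*

*Proof.* The first bound follows from $e^{-2\kappa}I\preceq\Sigma\preceq I$.

For a process with an adapted policy $u_t$, variation of constants gives

$$
X_1-e^{-cL}X_0=\int_0^1e^{-(1-t)cL}u_t\,\mathrm dt+gZ,
$$

where $Z$ is centered Gaussian with covariance $\Sigma$. The map $u\mapsto\Sigma^{-1/2}\int_0^1 e^{-(1-t)cL}u_t\,\mathrm dt$ has norm one on $L^2$. Hence $\sqrt{2\mathsf{OT}}\le\sqrt{2\mathcal E^\star}+g\sqrt n$. Together with $\mathsf{OT}\le Cn$, this gives the second bound.

For the last bound, couple the endpoints independently and join them by the bridges of $\mathbb Q$. The resulting relative entropy is at most $H+Cn/g^2+\frac12\log\det(2\pi g^2\Sigma)$. $\square$

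**Lemma A.2.** *There is $p=p(\kappa)>2$ such that, for $x,y\in[-1,1]^n$, the path (2) satisfies*

$$
|\gamma_t|+|\dot\gamma_t|+|\ddot\gamma_t|\le C\sqrt n,\qquad\|\gamma_t\|_p^p\le Cn .
$$

*Proof.* The first bound follows from the spectral theorem.

For the second, let $\tilde L=2cL/\kappa-I$. The function $\sinh(tz)/\sinh z$ is analytic in a complex neighborhood of $[0,\kappa]$, and is bounded there uniformly in $t\in[0,1]$. Its Chebyshev expansion gives $R_t=\sum_m a_m(t)\mathsf T_m(\tilde L)$ with $|a_m(t)|\le C\rho^{-m}$, for some $\rho=\rho(\kappa)>1$.

We have $\|\mathsf T_m(\tilde L)\|_{2\to2}\le1$. Since $\|\tilde L\|_{\infty\to\infty}\le3$, the three-term recurrence gives $\|\mathsf T_m(\tilde L)\|_{\infty\to\infty}\le7^m$. By the Riesz–Thorin theorem, the $\ell^p$ operator norm is at most $7^{m(1-2/p)}$. Choose $p>2$ with $7^{1-2/p}<\rho$. Then $\|R_t\|_{p\to p}\le C$. $\square$

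## B Detailed Proof of Theorem 2

We construct the total drift $b=u-cLx$. It is one-hop if and only if $u$ is. When $g=0$, we assume that $\nu_0$ has a density.

### B.1 Step 1: Confine the cells to corridors

A *corridor* on $[t_0,t_1]$ is a moving interval $I(t)=(a_t,a_t+\ell_t)$, where $a$ and $\ell>0$ are affine in $t$. A point $x\in I(t)$ has *angle* $\theta=\pi(x-a_t)/\ell_t$ and *potential* $\Phi=-\log\sin\theta\ge0$. The drift of the corridor is $b^{\rm move}+b^{\rm wall}$, where

$$
b^{\rm move}=\dot a+\frac{\dot\ell\,\theta}{\pi},\qquad b^{\rm wall}=\frac{\pi g^2}{\ell_t}\cot\theta .
$$

Its *clock* is $\sigma=\pi^2g^2\int_{t_0}^{t_1}\ell_t^{-2}\mathrm dt$.

**Lemma B.1.** *A scalar diffusion with this drift and noise $g$, started at a point of $I(t_0)$, stays in the corridor. Moreover:*

*(a) $\mathbb E\int_{t_0}^{t_1}|b^{\rm wall}|^2\mathrm dt\le g^2(\sigma+2\Phi_{t_0}-2\mathbb E\Phi_{t_1})$.*

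*(b) If $g>0$, the final angle has a density bounded by $C(1+1/\sigma)$.*

*(c) Replacing an interval $I$ by $I'\supset I$ increases the potential of a point by at most $\log\frac{\pi|I'|}{2|I|}$.*

*Proof.* If $g=0$, the angle is constant. If $g>0$, we use the running clock as time, and the angle solves $\mathrm d\theta=\cot\theta\,\mathrm d\sigma+\mathrm dW$. This is Brownian motion conditioned to stay in $(0,\pi)$ (Knight, 1969). It never reaches the endpoints, and its transition density is

$$
\frac2\pi\sum_{m\ge1}e^{-(m^2-1)\sigma/2}\,\frac{\sin m\theta}{\sin\theta}\,\sin m\theta'\,\sin\theta' .
$$

Part (b) follows from $|\sin m\theta|\le m\sin\theta$.

The generator applied to $\Phi$ equals $\frac12-\frac12\cot^2\theta$, and $|b^{\rm wall}|^2\mathrm dt=g^2\cot^2\theta\,\mathrm d\sigma$. Itô's formula, localization and Fatou's lemma give (a).

For (c), note that $\ell\sin\theta$ lies between $2$ and $\pi$ times the distance to the boundary of the interval. This distance does not decrease when the interval is enlarged. $\square$

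A *box* is a tuple $(I_1,\dots,I_n)$ of corridors. A *step* is a finite family of boxes on a common time interval. A step is *readable* if, for any two of its boxes, any cell $i$ and any time $t$,

$$
I_j(t)\cap I_j'(t)\ne\emptyset\ \text{ for all }j\in\mathcal N_i\quad\Longrightarrow\quad I_i=I_i'\ \text{ as corridors}. \tag{B.1}
$$

A readable step defines a one-hop drift. If some box has $x_j\in I_j(t)$ for all $j\in\mathcal N_i$, let $b_i(t,x)$ be the drift of $I_i$ at $x_i$. Otherwise let $b_i(t,x)=0$. By (B.1), this definition is unambiguous.

Inside a box the drift is smooth and the coordinates are decoupled. A solution started in a box is therefore strong and pathwise unique, and it stays in that box by Lemma B.1. We concatenate steps so that the process almost surely starts each step in one of its boxes.

To account for the energy, we *charge* the following expected amounts:

- $2g^2$ times the sum of the potentials at time $0$;
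- for each step, $g^2$ times the sum of its clocks;
- for each change of interval between steps, $2g^2$ times the positive part of the change in potential;
- $\int|b^{\rm move}|^2\mathrm dt$ for each step other than the *flights* defined in Step 3.

When Lemma B.1(a) is summed over cells and steps, the potentials telescope. Thus, at the end of any step,

$$
\mathbb E\int_0^t\Big(|b^{\rm wall}|^2+\mathbf 1_{\{\text{not in flight}\}}|b^{\rm move}|^2\Big)\mathrm dt'\le\text{total charge up to time }t. \tag{B.2}
$$

### B.2 Step 2: Compute with binary digits

Fix an interval $J$ of length $D$. A binary word $w$ of length $l$ labels an open dyadic subinterval $I(w)$ of $J$, of length $s_l=2^{-l}D$. Cell $i$ *holds* $w_i$ if its value lies in $I(w_i)$. The words will be random, but their lengths will be deterministic. Set

$$
T_l=\frac{s_l^2}{g^2+s_l},\qquad\text{so that}\qquad T_l\le s_l,\quad T_{l+1}\le\tfrac12T_l .
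$$

Fix a rooted spanning tree of $G$, and color its vertices red and blue so that tree neighbors have different colors. We use two kinds of *rounds of level $l$*.

- In a **rewriting round**, each cell deletes a prescribed number of final bits and then appends a prescribed number of bits. Either number may be zero. The bits appended by $i$ are a function of the truncated words in $\mathcal N_i$. All lengths involved lie in $[l,l+\Delta+2]$.
- In a **drawing round**, all words have length $l$. The root appends a bit with a prescribed conditional law given its own word, and every other cell appends $0$.

**Lemma B.2.** *A round of level $l$ can be realized by at most two readable steps, each of duration $T_l$, with total charge at most $Cn(g^2+s_l)$.*

*Proof.* Consider a rewriting round, and let $\bar w_i$ be the truncated word of $i$. The corridor of $i$ starts at $I(\bar w_i)$ and shrinks to the interval of the new word. It stays inside $I(\bar w_i)$. If two boxes overlap at every $j\in\mathcal N_i$, their truncated words agree there, so they give $i$ the same corridor. This proves (B.1).

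For each cell, $\int|b^{\rm move}|^2\mathrm dt\le s_l^2/T_l=g^2+s_l$. The clock is at most $Cg^2T_l/s_l^2\le C$. By Lemma B.1(c), the initial enlargement raises the potential by at most $C$.

For a drawing round, let $(a,a+s_l)$ be the interval of the root's word. In the first step, the root's corridor shrinks to the middle third of this interval, and the other corridors stay fixed.

Conditionally on its word, the root's value now has no atoms. For $g>0$, this follows from Lemma B.1(b). For $g=0$, the law of $X_t$ has a density, because each step acts on each box by an invertible affine map. We can therefore choose a point $\xi$ in the closed middle third, depending only on the root's word, such that the value lies to the left of $\xi$ with the prescribed probability of the bit $0$.

In the second step, the root has two possible corridors. They start at $(a,\xi)$ and $(\xi,a+s_l)$, and their common endpoint moves to $a+s_l/2$. Every other corridor shrinks to its left half. In both steps a cell's own value determines its corridor, so both steps are readable.

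All lengths are comparable to $s_l$, so the earlier estimates apply to everything except the potential created by the cut. This needs an estimate only when $g>0$. A random variable $\theta$ with density at most $A\ge1$ satisfies

$$
\mathbb E\log_+\frac1{|\theta-\theta_0|}\le\int_0^\infty\min\{1,2Ae^{-y}\}\,\mathrm dy=1+\log(2A)
$$

for every $\theta_0$. The root's clock in the first step is at least $g^2/(g^2+s_l)$. By Lemma B.1(b), the expected potential after the cut is at most $C+\log(1+s_l/g^2)$. Its charge is at most $C(g^2+s_l)$. $\square$

The next lemma turns these local rounds into an arbitrary global operation.

**Lemma B.3 (Refinement).** *Suppose the cells hold words $w=(w_1,\dots,w_n)$ of length $j\ge1$. Let $P(\cdot\mid w)$ be any probability kernel on $\{0,1\}^n$. There is a sequence of rounds after which cell $i$ holds $w_im_i$, where $m\sim P(\cdot\mid w)$. Each cell stays in $I(w_i)$ throughout. The duration is deterministic and at most $CT_j$, and the charge is at most $C(g^2n^2j+ns_j)$.*

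*Proof.* There are four stages.

*Gather.* Define the string $S_i$ recursively as $w_i$ followed by the strings of the children of $i$, in a fixed order. In round $a=1,\dots,nj$, cell $i$ appends the $a$-th bit of $S_i$, or $0$ if $S_i$ is exhausted. If this bit comes from a child's string, its position there is at most $a-j<a$. The child has therefore already appended it, and $i$ can read it. At the end, the root's word determines $w$.

*Draw.* In $n$ drawing rounds, the root appends $m_1,\dots,m_n$, using the successive conditional laws of $P(\cdot\mid w)$.

*Scatter.* In $2n$ further rounds, the root appends $m_1,\dots,m_n$ again, followed by zeros. In each of these rounds, every other cell appends the last bit of its parent's word. Each word then contains $m$ at known positions. In one more round, cell $i$ appends $m_i$. It now holds $w_iz_im_i$, where $z_i$ has length $nj+3n$.

*Erase.* The following three rounds remove the last bit of $z_i$ at every red cell.

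1. Each blue cell appends the last bits of its tree neighbors, padded to $\Delta$ bits.
2. Each red cell $i$ deletes two bits and appends $m_i$, which it reads from a blue tree neighbor.
3. Each blue cell deletes the $\Delta$ bits it appended.

Repeat these rounds with the colors exchanged. The six rounds take the common word length from $l+2$ to $l+1$, and all have level $l$. Continue until every $z_i$ is empty.

In total we used $O(nj)$ rounds. All levels are at least $j$, and each level occurs at most seven times. Summing the bounds of Lemma B.2 completes the proof. $\square$

### B.3 Step 3: Move all cells simultaneously

Identify words of length $k\ge1$ with the integers $0,\dots,M-1$, where $M=2^k$.

**Lemma B.4 (Flight).** *Fix a joint law of $(z,z')$ in $\{0,\dots,M-1\}^{2n}$, and suppose the words held by the cells have the law of $z$. There is a sequence of rounds of deterministic duration at most $Cs_k$, followed by one readable step of any chosen duration at most $1$, with the following properties.*

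*During the rounds, each cell stays in its interval of level $k$. During the last step, called a flight, each corridor is translated at constant speed by $s_k(z_i'-z_i)$. The initial and final words $(z,z')$ have the prescribed joint law. The total charge, including the final enlargement to $I(z_i')$, is at most*

$$
C\big(g^2n^2k^2+ns_k+ng^4\,2^{Ck}s_k^{-2}\big).
$$

*Proof.* Let $v=z'-z$ and $\epsilon=(2M)^{-\Delta-2}$. Encode $(v_j)_{j\in\mathcal N_i}$ injectively by an integer $\iota_i\in[0,(2M)^{\Delta+1})$. Define the offsets

$$
o_i=\epsilon\,\iota_i\ \text{ for red }i,\qquad o_i=\epsilon^2\iota_i\ \text{ for blue }i .
$$

Measure positions from the left end of $J$ in units of $s_k$. Then $z_i+o_i+(0,\epsilon^3)$ is a dyadic subinterval of $I(z_i)$ of level $k+q$, where $q=3\log_2(1/\epsilon)\le Ck$.

Apply Lemma B.3 $q$ times, with the successive conditional laws of the digits of $o$ given $z$. This puts the cells in these subintervals with the correct joint law of $(z,o)$. Since $o$ determines $v$, the pair $(z,v)$ also has the correct law.

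The flight uses the corridors

$$
z_i+o_i+\lambda v_i+(0,\epsilon^3),
$$

where $\lambda$ increases linearly from $0$ to $1$.

We check (B.1). Suppose two boxes overlap at $i$ and at a tree neighbor $j$, for some $\lambda$. Write $\partial$ for the difference between their parameters. Then

$$
|\partial z_i+\partial o_i+\lambda\,\partial v_i|<\epsilon^3,\qquad|\partial z_j+\partial o_j+\lambda\,\partial v_j|<\epsilon^3. \tag{B.3}
$$

Eliminating $\lambda$ gives

$$
\big|\partial v_i\,(\partial z_j+\partial o_j)-\partial v_j\,(\partial z_i+\partial o_i)\big|<4M\epsilon^3\le\epsilon^2 .
$$

The expression inside the absolute value is an integer multiple of $\epsilon^2$, so it vanishes. Since $i$ and $j$ have different colors, it has the form $A_0+\epsilon A_1+\epsilon^2A_2$. Here $A_0$ is an integer, and $A_1,A_2$ are the integers $\partial v_i\,\partial\iota_j$ and $-\partial v_j\,\partial\iota_i$ in some order. Both have modulus less than $1/\epsilon$. Divisibility by $1/\epsilon$ gives first $A_2=0$ and then $A_1=0$.

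Thus $\partial v_i\,\partial\iota_j=0$. Since $\iota_j$ determines $v_i$, this forces $\partial v_i=0$. The first inequality in (B.3) now gives $\partial z_i+\partial o_i=0$, as this number is a multiple of $\epsilon^2$. The two corridors of $i$ coincide, which proves (B.1).

The refinements are charged at most $C(g^2n^2k^2+ns_k)$. The clocks of the flight are charged at most $Cng^4(s_k\epsilon^3)^{-2}$. The final enlargement is charged at most $Cng^2q$. $\square$

### B.4 Step 4: Assemble the bridge

**The grid.** Let $h\le h_0$ be a negative power of two, where $h_0=h_0(\Delta,\kappa)$ is a sufficiently small power of two. With $p$ from Lemma A.2, fix an integer $a_1\ge4/(p-2)$. Set $D=h^{-a_1}$ and define $k$ by $s_k=h^2$.

Take $J=\zeta+(-D/2,D/2)$ with $\zeta\in[0,s_k)$. The mean of $-\log\sin\theta$ on $(0,\pi)$ is $\log2$. By averaging over $\zeta$, we can choose the shift so that each coordinate of $X_0$ almost surely lies in an open interval of level $k$, with total expected potential at most $n\log2$.

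For a real number, its *word of length $l$* is the label of the half-open dyadic interval containing it. For a number outside $J$, we use the nearest such interval.

Let $\gamma$ be the random path (2) between an optimally coupled pair. Let $z^j$ be the words of length $k$ of $\gamma_{jh}$, and let $x^j\in\mathbb R^n$ be the midpoints of their intervals. By Lemma A.2,

$$
|x^j-\gamma_{jh}|^2\le nh^4+\sum_i\gamma_{jh,i}^2\mathbf 1_{\{|\gamma_{jh,i}|>D/4\}}\le nh^4+CnD^{2-p}\le Cnh^4. \tag{B.4}
$$

**The schedule.** On each interval $[jh,(j+1)h]$, apply Lemma B.4 with the law of $(z^j,z^{j+1})$. The rounds take time at most $Ch^2$, and the flight fills the remaining time. By induction, the cells hold words with the law of $z^j$ at the start of this interval.

After the last flight, the words have the law of the first $k$ digits of a sample from $\nu_1$. We then apply Lemma B.3 at lengths $k,k+1,\dots$, each time with the conditional law under $\nu_1$ of the next digits. These refinements take a deterministic total time of at most $CT_k\le Ch^2$. We shorten the last flight by this amount, so that they accumulate at time $1$. Every flight then has duration $h-O(h^2)$.

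Once the final refinements reach length $l$, the words have the law of the first $l$ digits under $\nu_1$. From then on, the process stays in the corresponding cube of side $s_l$. Hence $X_t$ converges as $t\uparrow1$. The law of the limit is within $s_l$ of $\nu_1$ for every $l$, so $X_1\sim\nu_1$.

By (B.2), for fixed $n,g,h$, the energy of the refinement at length $l$ grows at most polynomially in $l$. Its duration decays exponentially. The Cauchy–Schwarz inequality gives $\mathbb E\int_0^1|u|\,\mathrm dt<\infty$, so (1) holds on all of $[0,1]$. This proves (a).

**The transport energy.** Put $U^j=(x^{j+1}-x^j)/h+cLx^j$. Lemma A.2 and (B.4) give $|U^j|\le C\sqrt n$ and

$$
|\dot\gamma_t+cL\gamma_t-U^j|\le C\sqrt n\,h,\qquad jh\le t\le(j+1)h .
$$

Define $\tilde U^j$ in the same way from the actual initial and final words of the $j$-th flight. It has the same law as $U^j$. During this flight, $X_t$ is within $C\sqrt n\,h$ of its initial midpoint. Since the duration is $h-O(h^2)$, we get $|b^{\rm move}+cLX_t-\tilde U^j|\le C\sqrt n\,h$. Therefore

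$$
\tfrac12\,\mathbb E\int_{\rm flights}|b^{\rm move}+cLX_t|^2\mathrm dt\le\mathsf{OT}+Cnh. \tag{B.5}
$$

The time outside flights is at most $Ch$, and $|X_t|\le C\sqrt n$ throughout. So the integral of $|cLX_t|^2$ outside flights is at most $Cnh$.

**Proof of (c).** For $g=0$ there is no wall drift. Lemmas B.3 and B.4 bound the total charge, including all final refinements, by $Cnh$. By (B.2) and (B.5), the energy is at most $\mathsf{OT}+Cnh$. Letting $h\to0$ gives $\mathcal E_1^0\le\mathsf{OT}$. The reverse inequality holds because the energy of each trajectory is at least the least action between its endpoints.

**Proof of (b).** Stop the final refinements at the first length $k'\ge k$ with $s_{k'}\le\delta$, and keep the corridors fixed until time $1$. The terminal law is within $\delta$ of $\nu_1$. The waiting time is at most $CT_{k'}$, so its charge is at most $Cng^2$. Also $k'\le k+1+\log_2(1/\delta)$.

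Let $\mathsf C_1$ be the charge up to and including the last flight, and let $\mathsf C_2$ be the remaining charge. Recall that $2^k=h^{-a_1-2}$ and $g^4\le ng^2$. Lemmas B.3 and B.4 give, for some $a_2=a_2(\Delta,\kappa)\ge1$,

$$
\mathsf C_1\le Cn(h+ng^2h^{-a_2}),\qquad\mathsf C_2\le Cn(h+ng^2h^{-a_2})+Cg^2H^2 .
$$

Choose $h$ as the smaller of $h_0$ and the least power of two that is at least $(ng^2)^{1/(a_2+1)}$. Then $ng^2h^{-a_2}\le h+Cng^2$. By (B.2), (B.5) and the triangle inequality in $L^2$,

$$
\begin{aligned}
\mathcal E&\le\big(\sqrt{\mathsf{OT}+Cnh}+\sqrt{\mathsf C_1}\big)^2+C(\mathsf C_1+\mathsf C_2+nh)\\
&\le\mathsf{OT}+Cn\sqrt{h+ng^2}+Cg^2H^2 .
\end{aligned}
$$

Here we used $\mathsf{OT}\le Cn$ and $n\le CH$. Set $\alpha=1/(2a_2+2)$. Then $\sqrt h\le\sqrt2\,(ng^2)^\alpha$ and $\sqrt{ng^2}\le(ng^2)^\alpha+ng^2$, which proves (b). $\square$

## C Detailed Proof of Theorem 3

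Let $d=(\Delta+1)^r$, so that $|\mathcal N_i^r|\le d$. For a bounded Borel drift $\beta$, the equation

$$
\mathrm dY_t=\beta_t(Y_t)\,\mathrm dt+g\,\mathrm dW_t,\qquad Y_0\sim\nu_0,
$$

has a weak solution that is unique in law, by Girsanov's theorem. Let $\mu^\beta$ be its law at time $1$.

### C.1 Step 1: Truncate a local drift

**Lemma C.1 (Truncation).** *Let $\mathrm dX_t=b_t(X_t)\mathrm dt+g\,\mathrm dW_t$ with $X_0\sim\nu_0$, where $b$ is $r$-hop and $\mathbb E\int_0^1|b|^2\mathrm dt<\infty$. For $K>0$, set*

$$
\beta_i=b_i\mathbf 1_{\{|b_i|\le K\}},\qquad\Lambda(K)=\mathbb E\int_0^1\sum_i|b_i|\mathbf 1_{\{|b_i|>K\}}\,\mathrm dt .
$$

*There is a random vector $Y_1$ on the same probability space such that*

$$
\mathbb E\|X_1-Y_1\|_1\le\Lambda(K),\qquad D_{\rm KL}(\mathrm{Law}(Y_1)\Vert\mu^\beta)\le\frac{9d}{2g^2}\,K\Lambda(K).
$$

*Proof.* Let $e_i(t)=(b_i-\beta_i)(t,X_t)$, with positive and negative parts $e_i^\pm$. Define the queues

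$$
q_i^\pm(t)=\max_{0\le s\le t}\int_s^t(e_i^\pm(t')-K)\,\mathrm dt' .
$$

They are nonnegative, adapted and absolutely continuous, and $\dot q_i^\pm\ge e_i^\pm-K$ almost everywhere.

Where $q_i^\pm>0$, this inequality is an equality. Almost everywhere on $\{q_i^\pm=0\}$, the derivative vanishes, so $e_i^\pm\le K$. Since $e_i^\pm$ takes values in $\{0\}\cup(K,\infty)$, it vanishes there too. Hence $\dot q_i^\pm=e_i^\pm-K\mathbf 1_{\{q_i^\pm>0\}}$, and

$$
q_i^\pm(1)+K\int_0^1\mathbf 1_{\{q_i^\pm>0\}}\mathrm dt=\int_0^1e_i^\pm\,\mathrm dt. \tag{C.1}
$$

Set $Y=X-q^++q^-$. The first claim follows from (C.1). Moreover,

$$
\mathrm dY_t=[\beta_t(Y_t)+\rho_t]\,\mathrm dt+g\,\mathrm dW_t,
$$

where

$$
\rho_{t,i}=\beta_i(t,X_t)-\beta_i(t,Y_t)+K\big(\mathbf 1_{\{q_i^+>0\}}-\mathbf 1_{\{q_i^->0\}}\big).
$$

We have $|\rho_{t,i}|\le3K$. By locality, $\rho_{t,i}=0$ unless some cell in $\mathcal N_i^r$ has a nonempty queue. Each cell belongs to at most $d$ such neighborhoods. Thus (C.1) gives

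$$
\mathbb E\int_0^1|\rho_t|^2\mathrm dt\le9K^2d\cdot\frac{\Lambda(K)}K .
$$

A Girsanov change of measure removes the bounded adapted drift $\rho$. Under the new measure, $Y_1$ has law $\mu^\beta$. The original measure has relative entropy $(2g^2)^{-1}\mathbb E\int|\rho_t|^2\mathrm dt$ with respect to the new one. The data processing inequality gives the second claim. $\square$

### C.2 Step 2: Count the bounded local drifts

**Lemma C.2 (Counting).** *There is an absolute constant $C_1\ge1$ with the following property. Let $B\ge\max\{n,1/g\}$, and let $\mathcal B$ be the set of $r$-hop drifts with all entries bounded by $B$. There is a finite set $\mathcal F\subset\mathcal B$ with $\log|\mathcal F|\le B^{C_1d}$ such that, for every $\beta\in\mathcal B$, some $\hat\beta\in\mathcal F$ satisfies*

$$
\Big|\int F\,\mathrm d\mu^\beta-\int F\,\mathrm d\mu^{\hat\beta}\Big|\le\frac1B
$$

*for all $B$-Lipschitz functions $F:\mathbb R^n\to[0,1]$.*

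*Proof.* All constants in this proof are absolute. Divide the state by $g$, so that the noise is $1$. Then $|\beta|\le B^3$ and $|Y_0|\le B^2$, and $F$ remains $B$-Lipschitz. Let $P_s$ be the Brownian semigroup.

*Smoothing.* Mollification in $(t,x)$ preserves the locality and the bound of $\beta$, and converges almost everywhere. The law of $Y_t$ has a density for $t>0$. By Girsanov's theorem and Pinsker's inequality, the terminal laws therefore converge in total variation.

Replacing $F$ by $P_sF$, with $s$ a suitable negative power of $B$, changes it by at most $1/(8B)$. It is thus enough to obtain accuracy $1/(2B)$ for smooth drifts with bounded derivatives, and for smooth $F$ with $|\nabla F|\le B$ and $\|\nabla^2F\|\le B^C$.

*Regularity.* Let $\varphi_t(x)=\mathbb E[F(Y_1)\mid Y_t=x]$ for the drift $\beta$, and let $A=\sup_{t,x}|\nabla\varphi_t(x)|$, which is finite. For $0\le s'\le1-t$, Duhamel's formula reads

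$$
\varphi_t=P_{s'}\varphi_{t+s'}+\int_0^{s'}P_s(\beta_{t+s}\cdot\nabla\varphi_{t+s})\,\mathrm ds. \tag{C.2}
$$

Differentiating the Gaussian kernel gives $|\nabla P_s\psi|\le s^{-1/2}\|\psi\|_\infty$ and $\|\nabla^2P_s\psi\|\le\sqrt2\,s^{-1}\|\psi\|_\infty$. Hence the $\frac12$-Hölder seminorm satisfies $[\nabla P_s\psi]_{1/2}\le2s^{-3/4}\|\psi\|_\infty$.

Taking $s'=\min\{1-t,(4B^3)^{-2}\}$ in (C.2) gives $A\le4B^3+A/2$, so $A\le8B^3$. Taking $s'=1-t$ then gives $[\nabla\varphi_t]_{1/2}\le B^C$. Neither bound involves derivatives of $\beta$.

*One time window.* Divide $[0,1]$ into windows of length $\tau$, and define

$$
\mathsf A_j\beta(x)=\frac1\tau\int_0^\tau P_s\beta_{j\tau+s}(x)\,\mathrm ds .
$$

Started from $x$ at time $j\tau$, the process ends the window at $x+W_\tau+V$, where the integrated drift satisfies $|V|\le B^3\tau$. Its path law on the window is within $B^3\sqrt\tau/2$ of Brownian motion in total variation. Therefore $|\mathbb EV-\tau\mathsf A_j\beta(x)|\le B^6\tau^{3/2}$. With $\varphi=\varphi_{(j+1)\tau}$, Taylor's formula gives

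$$
\big|\mathbb E\varphi(x+W_\tau+V)-P_\tau\varphi(x)-\tau\nabla\varphi(x)\cdot\mathsf A_j\beta(x)\big|\le B^C\tau^{5/4}.
$$

The same estimate holds, with the same $\varphi$, for the process $\hat Y$ driven by any other $\hat\beta\in\mathcal B$. Subtract the two estimates and sum the increments of $\mathbb E\varphi_{j\tau}(\hat Y_{j\tau})$. This yields

$$
\Big|\int F\,\mathrm d\mu^\beta-\int F\,\mathrm d\mu^{\hat\beta}\Big|\le B^C\tau^{1/4}+8B^3\max_j\mathbb E\big|(\mathsf A_j\beta-\mathsf A_j\hat\beta)(\hat Y_{j\tau})\big|. \tag{C.3}
$$

*Discretization.* Choose an integer $1/\tau\le B^C$ so that the first term in (C.3) is at most $1/(4B)$. We have $\mathbb E|\hat Y_t|\le B^C$. By Markov's inequality, there is a fixed cube of side $B^C$ whose complement contributes at most $1/(8B)$ to the second term.

Each entry of $\mathsf A_j\beta$ depends on at most $d$ variables, is bounded by $B^3$, and is $2B^3\tau^{-1/2}$-Lipschitz. Record its values to accuracy $B^{-C}$ on a grid of mesh $B^{-C}$ in the corresponding projection of the cube. For a large enough exponent, two drifts with the same record make the rest of the second term at most $1/(8B)$.

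There are $n/\tau$ functions to record, so a record has at most $B^{Cd}$ bits. Let $\mathcal F$ contain one smooth drift for each record that occurs. $\square$

### C.3 Step 3: Choose a target that bounded drifts miss

We may assume $g^2H^2\ge n$. Otherwise the lower bound in (a) is trivial, and we can take $\nu_1$ uniform on the cube. Set

$$
\vartheta=\frac1{16C_1d},\qquad B=e^{\vartheta H}.
$$

We have $n\le H$, $1/g\le H$ and $1/\delta=e^{H/n}$. For $n\ge n_0$, it follows that $4H/\delta\le B^{1/4}$. In particular, Lemma C.2 applies, and $\log|\mathcal F|\le e^{H/16}$.

The interval $[-1+\delta,1-\delta]$ contains at least $\max\{2,1/(8\delta)\}\ge\delta^{-1/4}$ points with spacing $8\delta$. Let $\Gamma$ be the corresponding product grid, of size $S\ge e^{H/4}$. Draw $m=\lceil\sqrt S\rceil$ independent uniform points $y^1,\dots,y^m$ of $\Gamma$, and set

$$
\nu_1=\frac1m\sum_{a=1}^m\mathrm{Unif}\big(y^a+[-\delta,\delta]^n\big).
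$$

Its density is at most $e^H$, so $\mathcal E^\star\le g^2H+Cn$ by Lemma A.1.

For $\hat\beta\in\mathcal F$, call $y\in\Gamma$ *heavy* if $\mu^{\hat\beta}(y+(-4\delta,4\delta)^n)>S^{-3/4}$, and *light* otherwise. These cubes are disjoint, so at most a fraction $S^{-1/4}$ of the grid is heavy. The probability that at least half of the sample is heavy is at most $2^mS^{-m/8}\le e^{-m}$.

Since $m\ge e^{H/8}>\log|\mathcal F|$, a union bound gives a sample of which at least half is light for every $\hat\beta\in\mathcal F$. Fix such a sample.

Given $\beta\in\mathcal B$, take $\hat\beta$ from Lemma C.2. Let $U_\beta$ be the union of the cubes $y^a+[-3\delta,3\delta]^n$ over the sample points that are light for $\hat\beta$. Testing with $F=(1-\mathrm{dist}(\cdot,U_\beta)/\delta)_+$ gives

$$
\mu^\beta(U_\beta)\le mS^{-3/4}+\frac1B\le\frac3B .
$$

### C.4 Step 4: Integrate over the threshold

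We prove a statement slightly stronger than (a), which will also give (b). Let $p\in[B^{-1/4},1]$, and let $\nu$ be a distribution with $\nu\ge p\,\nu_1$. Consider an $r$-hop bridge of finite energy $\mathcal E$ whose terminal law is within $\delta$ of $\nu$.

Its total drift $b=u-cLx$ is $r$-hop. Variation of constants gives $\mathbb E|X_t|^2\le6(n+\mathcal E)$. Hence $\mathbb E\int_0^1|b|^2\mathrm dt\le C(\mathcal E+n)$.

We claim that

$$
K\Lambda(K)\ge\frac{p\,g^2\log B}{72\,d}\qquad\text{for all }K\in[B^{1/2},B]. \tag{C.4}
$$

If $\Lambda(K)\ge p\delta/4$, then $K\Lambda(K)\ge B^{1/4}\delta/4\ge H$, and (C.4) holds.

Otherwise, take $\beta$ and $Y_1$ from Lemma C.1. With probability at least $p/2$, the point $X_1$ is within $2\delta$ of a light sample point in every coordinate. By Markov's inequality, $\|X_1-Y_1\|_1>\delta$ has probability at most $p/4$. Thus $\mathbb P(Y_1\in U_\beta)\ge p/4$.

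Apply the variational formula for relative entropy to the function $\frac12(\log B)\mathbf 1_{U_\beta}$. For large $n_0$, it gives

$$
D_{\rm KL}(\mathrm{Law}(Y_1)\Vert\mu^\beta)\ge\frac p8\log B-\log\big(1+3B^{-1/2}\big)\ge\frac p{16}\log B .
$$

Together with Lemma C.1, this proves (C.4).

By Fubini's theorem,

$$
\mathbb E\int_0^1|b|^2\mathrm dt=\int_0^\infty\Lambda(K)\,\mathrm dK\ge\frac{p\,g^2\log B}{72\,d}\int_{B^{1/2}}^B\frac{\mathrm dK}K=\frac{p\,g^2\vartheta^2H^2}{144\,d}.
$$

Consequently,

$$
\mathcal E\ge c_0\,p\,g^2H^2-Cn. \tag{C.5}
$$

Taking $p=1$ proves (a).

For (b), let $\nu^{(j)}$ be the target in (a) for $\delta_j=\exp(-4^j)$, $j\ge1$, so that $H_j=4^jn$. Set

$$
\nu=\sum_{j\ge1}p_j\nu^{(j)},\qquad p_j=7\cdot8^{-j}.
$$

By convexity of relative entropy, the $\mathcal T$SBP with target $\nu$ has value at most $\sum_jp_j(g^2H_j+Cn)\le Cn$.

For all large $j$, we have $g^2H_j^2\ge n$ and $p_j\ge e^{-\vartheta H_j/4}$. An $r$-hop bridge of finite energy with terminal law $\nu$ would therefore satisfy (C.5) with $p=p_j$ and $H=H_j$ for all large $j$. This is impossible, because $p_jH_j^2=7\cdot2^jn^2\to\infty$. $\square$
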